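\documentclass[review,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A Logarithmic Law for Finite Time Pinning Synchronization with
Node-Dependent Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how small the switching gains of the distributed
$1$-norm normalized controller of Lu, Liu and Chen can be, if each of the $m$
nodes may have its own constant gain and the time-varying mismatch between the
nodes and the target is bounded by $c$. In the worst case over networks and
state dimensions, the answer is of order $c\log m$. For every strongly
connected directed network and every $\kappa>c$, we compute gains at most
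$\kappa(1+2e\ln m)$ which give finite time synchronization. Conversely, for
every $K<1+\lfloor\log_2m\rfloor$ there is a weighted undirected path on which,
in sufficiently high dimension, no choice of gains up to $Kc$ guarantees even
asymptotic synchronization. Already in dimension two, some directed networks
need $(2-o(1))c\ln m/\ln\ln m$. Finally, on a weakly pinned directed ring in
dimension at least two, adding a linear controller with any common positive
gain raises the switching gain needed for global synchronization from $O(c)$
to at least $cm/36$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Pinning control drives a whole network to a target trajectory $s(t)$ which only
a few nodes can observe. Chen, Liu and Lu \cite{CLL} showed that one pinned node
is enough for exponential synchronization of suitable identical systems. For
finite time synchronization of heterogeneous systems, Lu, Liu and Chen
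\cite{LLC} (see also \cite{single}) proposed the distributed model
\begin{equation}\label{old}
\dot x_i=f_i(x_i,t)+c_{01}y_i+c_{02}\frac{y_i}{\|y_i\|},\qquad
y_i=\sum_{j=1}^m\tilde a_{ij}(x_j-s).
\end{equation}
Here $x_i\in\mathbb R^n$, $i=1,\dots,m$, $\dot s=f_0(s,t)$, $\tilde A$ is the
coupling matrix with the first node pinned, and $\|\cdot\|$ denotes the
$1$-norm, as it does throughout this paper.

If the mismatch is bounded by $c$, the condition given in \cite{LLC} is
\begin{equation}\label{oldgain}
c_{02}>\frac{c}{m\theta},\quad\text{where}\quad
\sum_{i}\theta_i\tilde a_{ij}<-\theta<0\ \text{ for all }j,\quad
\theta_i>0,\quad\sum_i\theta_i=1.
\end{equation}
This gain is unbounded as the pinning becomes weak, and it exceeds $cm^2/3$ on a
path with unit weights (Section 7). The switching gain is the amplitude of the
chattering that remains after synchronization, so one wants it small.

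To see how far it can be reduced, we give the designer more freedom and consider
\begin{equation}\label{model}
\dot x_i=f_i(x_i,t)+h_i(y_i)+k_i\frac{y_i}{\|y_i\|},\qquad i=1,\dots,m.
\end{equation}
The constants $k_i\ge0$ and the continuous maps
$h_i:\mathbb R^n\to\mathbb R^n$ with $h_i(0)=0$ may be chosen with full knowledge
of the network. This covers \eqref{old} and the continuous algorithm of
\cite{LLC}.

Normalized signum protocols were studied on undirected graphs, without mismatch,
in \cite{Wei}. Discontinuous tracking of a leader with bounded unknown input was
treated in \cite{Li} for undirected follower graphs. Unequal switching gains
were used in \cite{MK} for scalar agents on a directed ring. For linear
controllers, unequal gains are known to improve platoons \cite{BMH}, and limits
which grow with the size of the network were proved in \cite{Bamieh}. We know of
no earlier lower bound for \eqref{model} which grows with $m$ and covers all
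choices of the gains, and of no logarithmic upper bound.

In this paper, we prove the following.
\begin{enumerate}
\item For any $\kappa>c$, suitable gains $k_i\le\kappa(1+2e\ln m)$ suffice on
every strongly connected network, whatever the weights, the pinning gain and the
dimension (Theorem \ref{upper}).
\item The factor $1+2e\ln m$ cannot be replaced by any number below
$1+\lfloor\log_2m\rfloor$. The examples are undirected paths, with $n$ large
(Theorems \ref{reduction} and \ref{paths}). The ratio of the two bounds tends to
$2e\ln2<3.77$.
\item In each fixed dimension $n\ge2$, some directed networks need a factor
$(2-o(1))\ln m/\ln\ln m$ (Theorem \ref{plane}). For fixed $n$, a gap of order
$\ln\ln m$ thus remains.
\item The common linear gain $c_{01}>0$ in \eqref{old} can be harmful. For
$n\ge2$, on a weakly pinned ring where gains close to $3c$ suffice without it, it
forces gains above $cm/36$ (Theorem \ref{ring}).
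\end{enumerate}
The lower bounds use mismatches which are periodic in time, with no restriction
on the frequency. They concern controllers of the form \eqref{model}, and not
other discontinuous laws or time-varying switching gains.

\section{Some basic concepts and lemmas}

We write $\one$ for the all-one vector and $\one_i$ for a coordinate vector.
Matrices of order $m$ act on the node index.

\begin{Definition}
A coupling matrix $A$ has $a_{ij}\ge0$ for $i\ne j$ and zero row sums. We call
$a_{ij}$ the weight which node $i$ gives to node $j$, and we always assume that
$A$ is irreducible. The pinned matrix is
$\tilde A=A-\varepsilon\one_1\one_1^T$, where $\varepsilon>0$.
\end{Definition}

The matrix $\tilde A$ is nonsingular, and it is negative definite if $A$ is
symmetric \cite{CLL}. The maps $f_i$ are continuous, and $s(t)$ exists for all
$t\ge0$. Put
\[
\delta x_i=x_i-s,\qquad y=\tilde A\,\delta x,\qquad d_i=f_i(x_i,t)-f_0(s,t).
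\]
We call $d_i$ the mismatch. Let $\Sgn(w)=\{w/\|w\|\}$ for $w\neq0$, and let
$\Sgn(0)$ be the closed unit ball. Solutions are understood in the sense of
Filippov \cite{Fil}. Since $y_1,\dots,y_m$ are independent linear coordinates,
they are the locally absolutely continuous functions which satisfy, almost
everywhere,
\begin{equation}\label{incl}
\delta\dot x_i=d_i+h_i(y_i)+k_i\sigma_i,\qquad\sigma_i\in\Sgn(y_i).
\end{equation}

\begin{Definition}
A controller $(h_i,k_i)_{i=1}^m$ fails at level $c>0$ if there are continuous
periodic functions $d_i(t)$ with $\|d_i(t)\|\le c$ such that \eqref{model}, with
$f_i=d_i(t)$, $f_0=0$ and $s=0$, has a periodic solution which is not identically
zero.
\end{Definition}

Such a controller does not guarantee even asymptotic synchronization. Dividing
the states by $c$, we may take $c=1$ in the proofs of all lower bounds.

\begin{lemma}\label{scale}
Let $\delta x\not\equiv0$ be a periodic $C^1$ function, and let
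$\sigma_i(t)\in\Sgn(y_i(t))$ be continuous with the same period. Suppose that
\[
\|\delta\dot x_i(t)-k_i\sigma_i(t)\|<1\qquad\text{for all }i,t.
\]
Then the controller fails at level $1$, whatever the maps $h_i$ are.
\end{lemma}

{\bf Proof}~ For $\tau>0$, the function $\tau\,\delta x(t/\tau)$ solves
\eqref{incl} with
\[
d_i(t)=\delta\dot x_i(t/\tau)-k_i\sigma_i(t/\tau)-h_i(\tau y_i(t/\tau)).
\]
The last term tends to zero uniformly as $\tau\to0$. \qed

The triangle inequality gives
\begin{equation}\label{unit}
\Big\|\frac w{\|w\|}-\sigma\Big\|\le2\|w-\sigma\|\qquad(w\ne0,\ \|\sigma\|=1).
\end{equation}

\begin{lemma}\label{curve}
There is a $C^1$ curve $X:\mathbb R\to\mathbb R^2$ with $X(t+\frac12)=-X(t)$ and
$\|\dot X\|=1$ which has the following property. If $0<\tau\le1/5$ and
$0\le\vartheta\le2\tau^2$, then $w=X(t+\tau)-(1+\vartheta)X(t)$ is nonzero, and
both $w/\tau$ and $w/\|w\|$ are within distance $9\tau$ of $\dot X(t)$.
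\end{lemma}

{\bf Proof}~ The unit circle of the $1$-norm has length $8$ in that norm. Let
$U(t)$ run around it at speed $8$, and put
$X(t)=-\frac12\int_t^{t+1/2}U$. Since $U(t+\frac12)=-U(t)$, we have $\dot X=U$,
$X(t+\frac12)=-X(t)$ and $\|X\|\le1/4$. Therefore
\[
\|w/\tau-\dot X(t)\|\le4\tau+\frac{\vartheta}{4\tau}\le\frac92\tau<1.
\]
Now apply \eqref{unit} to $w/\tau$. \qed

\section{Finite time synchronization with logarithmic gains}

The gains are obtained by Gaussian elimination. Consider a nonsingular matrix
$(b_{lj})$ with nonnegative off-diagonal entries and nonpositive row sums. Every
$b_{ii}$ is negative, since otherwise row $i$ would vanish. To eliminate node
$i$, put
\[
p_{ij}=b_{ij}/|b_{ii}|\quad(j\ne i),\qquad p_{i0}=1-\sum_{j\ne i}p_{ij}\ge0,
\]
and pass to the Schur complement $(b_{lj}+b_{li}p_{ij})_{l,j\ne i}$. It is again
a matrix of the same type.

Starting from $\tilde A$, eliminate all the nodes in some order. In this section,
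we number the nodes in that order, so the pinned node need not be the first. We
obtain a factorization
\begin{equation}\label{LU}
\tilde A=Q(P-I),
\end{equation}
where $Q=(q_{ij})$ is lower triangular with positive diagonal, and
$P=(p_{ij})_{i,j=1}^m$ is nonnegative and strictly upper triangular. Define
$\rho_m,\dots,\rho_1$ by
\begin{equation}\label{rho}
\rho_i=1+\sum_{j>i}p_{ij}\rho_j .
\end{equation}

\begin{lemma}\label{order}
An elimination order with $\max_i\rho_i\le1+e\ln m$ exists, and can be found in
$O(m^3)$ arithmetic operations.
\end{lemma}

{\bf Proof}~ Give each node the load $1$, and give an extra sink $0$ the load
$0$. At each step, eliminate a remaining node $i$ of least load. Call this load
$w_i$, and add $ep_{ij}w_i$ to the load of each remaining node $j$ and of the
sink $j=0$. If $w_0$ is the final load of the sink, then
\[
w_j=1+e\sum_{i<j}w_ip_{ij}\quad(1\le j\le m),\qquad w_0=e\sum_iw_ip_{i0}.
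\]
When $l$ nodes remain, a step increases the total load of these nodes and the
sink by $(e-1)w_i$, hence by a factor of at most $1+(e-1)/l$. Thus
\[
w_0\le m\prod_{l=1}^m\Big(1+\frac{e-1}{l}\Big)
\le em\exp\Big((e-1)\sum_{l=2}^m\frac1l\Big)\le em^{e}.
\]
By \eqref{rho} and convexity,
$e^{\rho_i}\le e\,(p_{i0}+\sum_{j>i}p_{ij}e^{\rho_j})$. Multiplying by $w_i$ and
summing, we have
\[
\sum_{i=1}^mw_ie^{\rho_i}\le w_0+\sum_{j=1}^m(w_j-1)e^{\rho_j}.
\]
So $\sum_ie^{\rho_i}\le w_0\le em^e$. Each step takes $O(m^2)$ operations. \qed

\begin{theorem}\label{upper}
Let $\kappa>c\geq0$. For any elimination order, put $k_i=\kappa(2\rho_i-1)$.
\begin{enumerate}
\item[(a)] If $\|d_i\|\le c$ and $h_i=0$ for all $i$, then every solution of
\eqref{model} synchronizes to $s(t)$ in finite time.
\item[(b)] For every $L\ge0$ there are node-dependent gains $b_i>0$ such that,
with $h_i(y_i)=b_iy_i$, the same holds whenever
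$\|d_i\|\le c+L\|\delta x_i\|$ for all $i$.
\end{enumerate}
With the order of Lemma \ref{order}, $\max_ik_i\le\kappa(1+2e\ln m)$.
\end{theorem}

{\bf Proof}~ Put $\chi=0$ in case (a) and $\chi=1$ in case (b). Let $\Lambda>1$
be a large constant. Define $\lambda_i=\Lambda^{m+1-i}$,
$b_i=\chi k_i\lambda_i/q_{ii}$, and
\[
z=(P-I)\delta x,\qquad V=\max_i\lambda_i\|z_i\|,\qquad H=1+\chi V .
\]
Then $V$ is a norm of $\delta x$. The constants in $O(\cdot)$ below do not depend
on $\Lambda$, on the time or on the solution.

By \eqref{LU}, $y=Qz$. Since $\lambda_j\ge\Lambda\lambda_i$ for $j<i$, and all
$\lambda_j\ge\Lambda$, we have
\begin{equation}\label{approx}
\bar y_i:=\frac{\lambda_i}{q_{ii}}\,y_i=\lambda_iz_i+O(V/\Lambda),\qquad
\delta x_i=O(V/\Lambda).
\end{equation}
The control at node $j$ is $u_j=k_j(\chi\bar y_j+\sigma_j)$. Hence, for all $j$,
\begin{equation}\label{speeds}
\|u_j\|\le H\big(k_j+O(1/\Lambda)\big),\qquad
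\|d_j\|\le H\big(c+O(1/\Lambda)\big).
\end{equation}

For almost every $t$, equation \eqref{incl} holds and $V$ and all $\|z_j\|$ are
differentiable. Take such a $t$ with $V>0$, and an index $i$ which attains the
maximum. Then $\dot V=\lambda_i\frac d{dt}\|z_i\|$. Put $\hat z=z_i/\|z_i\|$. By
\eqref{approx}, $\bar y_i/V=\hat z+O(1/\Lambda)$. For large $\Lambda$ this
implies $y_i\ne0$, and \eqref{unit} gives $\sigma_i=\hat z+O(1/\Lambda)$. So
\[
u_i=H\big(k_i\hat z+O(1/\Lambda)\big).
\]
From $\dot z_i=-u_i-d_i+\sum_{j>i}p_{ij}(u_j+d_j)$ and \eqref{speeds}, we get
\[
\frac d{dt}\|z_i\|\le
H\Big(-k_i+c+\sum_{j>i}p_{ij}(k_j+c)+O(1/\Lambda)\Big).
\]
By \eqref{rho}, the sum is at most $2\kappa(\rho_i-1)=k_i-\kappa$. Therefore, if
$\Lambda$ is large enough,
\[
\dot V\le-\frac{\Lambda(\kappa-c)}2\qquad\text{almost everywhere on }\{V>0\}.
\]
Hence the solution exists for all $t\ge0$, and $\delta x(t)=0$ for
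$t\ge2V(0)/(\Lambda(\kappa-c))$. \qed

\begin{remark}
Reaching sliding surfaces one after another is Utkin's method of control
hierarchy \cite{Utkin}. The point here is that each stage adds only $2\kappa$ to
an average of the later gains, and that a good order always exists. Lemma
\ref{order} borrows the union-by-size rule from data structures, and the
exponential moment bound familiar from the height of random recursive trees
\cite{Pittel}. The design uses the whole matrix $\tilde A$, but in operation node
$i$ needs only $y_i$. The proof is valid for any norm on $\mathbb R^n$.
\end{remark}

\section{Logarithmic lower bound for undirected networks}

In this section, $A$ is symmetric, so that $B=-\tilde A$ is positive definite.
For $r\in(0,\infty)^m$, put $R=\operatorname{diag}(r)$,
$E_r(t)=\exp(-tR^{-1}B)$, and
\[
\ell_i(r)=\int_0^\infty\sum_{j=1}^m|\dot E_r(t)_{ij}|\,dt,\qquad
\ell^*=\inf_r\max_i\ell_i(r).
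\]
Thus $\ell_i(r)$ is the length of the curve traced by row $i$ of $E_r(t)$. It is
also the usual peak-to-peak gain from the mismatch to $u_i$ under the linear
controller $u_j=y_j/r_j$. We first show that, in high dimension, the normalized
controller needs at least the amplitude of the best such linear controller.

\begin{theorem}\label{reduction}
Suppose that $A$ is symmetric and $0<K<\ell^*$. Then there is
$n_0=n_0(\tilde A,K)$ such that, for $n\ge n_0$, every controller with
$\max_ik_i\le Kc$ fails at level $c$.
\end{theorem}

{\bf Proof}~ Let $c=1$. Until the last step, fix $k\in(0,K]^m$.

{\it Step 1. Extension to $r_i=0$.} Let $\Delta=\{r\ge0:\sum_ir_i=1\}$ and
$M_r=B^{-1/2}RB^{-1/2}$. For positive $r$ and $t>0$,
\[
E_r(t)=B^{-1/2}\phi_t(M_r)B^{1/2},\qquad\phi_t(\lambda)=e^{-t/\lambda}.
\]
With $\phi_t(0)=0$, this formula extends $E_r(t)$ continuously to all
$r\in\Delta$. The symmetric matrices $M_r$ have their eigenvalues in a fixed
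bounded subset of $[0,\infty)$. So the entries of $E_r(t)$ are bounded by
$Ce^{-t/C}$, with $C$ independent of $r$. By dominated convergence, the map
$r\mapsto E_r$ is continuous from $\Delta$ to $L^1(0,\infty)$. In particular,
\[
Y_i(r)=\int_0^\infty\sum_j|(BE_r(t))_{ij}|\,dt
\]
is continuous on $\Delta$. For positive $r$, it equals $r_i\ell_i(r)$.

{\it Step 2. A linear controller matched to the gains.} For $0<\eta<1/m$, let
$\Pi$ be the Euclidean projection onto
$\Delta_\eta=\{r\in\Delta:\min_i r_i\ge\eta\}$, and let $F_i(r)=\ell_i(r)/k_i$. By
Brouwer's theorem, the map $r\mapsto\Pi(r+F(r))$ has a fixed point
$r^\eta\in\Delta_\eta$. It satisfies $F(r^\eta)^T(r'-r^\eta)\le0$ for all
$r'\in\Delta_\eta$. Moving mass from one coordinate to another, we see that
\[
F_i(r^\eta)=\beta^\eta:=\max_jF_j(r^\eta)\ge\ell^*/K
\qquad\text{whenever }r^\eta_i>\eta .
\]
Let $\eta\to0$ along a sequence for which $r^\eta\to r\in\Delta$, and put
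$S=\{i:r_i>0\}$. For $i\in S$, we eventually have
$\beta^\eta=Y_i(r^\eta)/(r_i^\eta k_i)$. So $\beta^\eta$ has a finite limit
$\beta\ge\ell^*/K$, and
\begin{equation}\label{match}
Y_i(r)=\beta k_ir_i\quad(i\in S),\qquad
\limsup_{\eta\to0}\ell_i(r^\eta)\le\beta k_i\quad(1\le i\le m).
\end{equation}

{\it Step 3. The mismatch.} We push each node along coordinates of its own, and
change these coordinates rapidly. Let $N\ge2$ be an integer. Let
$\varphi_1,\dots,\varphi_{N^2}$ be the piecewise linear hat functions on the grid
of mesh $1/N$ in $\mathbb R/N\mathbb Z$. They are nonnegative and $N$-periodic,
and their sum is $1$. In $\mathbb R^{mN^2}$, with coordinate vectors
$\one_{j,a}$, put
\[
g_j(t)=\frac1\beta\sum_{a=1}^{N^2}\varphi_a(t)\one_{j,a},\qquad
\|g_j(t)\|=\frac1\beta .
\]
Define
\[
\delta x(t)=\int_0^\infty E_r(\tau)g(t-\tau)\,d\tau,\qquad u=\delta\dot x-g,
\]
and define $\delta x^\eta$, $u^\eta$ in the same way from $r^\eta$. Since $g$ is
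Lipschitz, $\delta x$ and $\delta x^\eta$ are periodic $C^1$ functions. By Step 1,
$\delta x^\eta\to\delta x$ uniformly, together with the derivatives. As $r^\eta$
is positive, variation of constants gives
\[
u^\eta(t)=\int_0^\infty\dot E_{r^\eta}(\tau)g(t-\tau)\,d\tau,\qquad
r^\eta_iu^\eta_i=(\tilde A\,\delta x^\eta)_i .
\]
Hence $\|u_i^\eta\|\le\ell_i(r^\eta)/\beta$. Passing to the limit and using
\eqref{match}, we have
\begin{equation}\label{limit}
y_i=r_iu_i,\qquad\|u_i\|\le k_i,\qquad i=1,\dots,m.
\end{equation}

{\it Step 4. The nodes of $S$ use their full gain.} For $\psi\in L^1(0,\infty)$,
\begin{equation}\label{hat}
\sum_a\Big|\int_0^\infty\psi(\tau)\varphi_a(t-\tau)\,d\tau\Big|
\longrightarrow\int_0^\infty|\psi|\qquad(N\to\infty),
\end{equation}
uniformly in $t$. Indeed, both sides are $1$-Lipschitz functions of
$\psi\in L^1$, so it is enough to consider continuous $\psi$ with compact support
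in $(0,\infty)$. For large $N$, at most one bump of each $\varphi_a(t-\cdot)$
meets that support. The bump has width $2/N$, so \eqref{hat} follows from the
uniform continuity of $\psi$.

Apply \eqref{hat} to $\psi=(BE_r)_{ij}$ and sum over $j$. Different pairs $(j,a)$
belong to different coordinates, so $\|y_i(t)\|\to Y_i(r)/\beta$. By
\eqref{match} and \eqref{limit}, $\|u_i(t)\|\to k_i$ uniformly for $i\in S$. In
particular, these $u_i$ never vanish if $N$ is large, and $\delta x\not\equiv0$.

Put $\sigma_i=u_i/\|u_i\|$ for $i\in S$, and $\sigma_i=u_i/k_i$ otherwise. By
\eqref{limit}, $\sigma_i\in\Sgn(y_i)$. With $\gamma=(1-K/\ell^*)/3$ and $N$ large,
\begin{equation}\label{slack}
\|\delta\dot x_i-k_i\sigma_i\|\le\|g_i\|+\|u_i-k_i\sigma_i\|
\le K/\ell^*+\gamma=1-2\gamma .
\end{equation}

{\it Step 5. One dimension for all gains.} Choose a finite subset of $(0,K]^m$
which approximates every point of $[0,K]^m$ within $\gamma$ in each coordinate.
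Carry out the construction for its members, and let $n_0$ be the largest
dimension used. For $n\ge n_0$, pad the vectors with zeros. For any
$k\in[0,K]^m$, one of these constructions gives
$\|\delta\dot x_i-k_i\sigma_i\|\le1-\gamma$, by \eqref{slack}. Lemma \ref{scale}
completes the proof. \qed

Now we estimate $\ell^*$ for paths, that is, for symmetric $A$ whose off-diagonal
entries $a_{ij}$ are positive exactly when $|i-j|=1$.

\begin{theorem}\label{paths}
Let $m\ge2$.
\begin{enumerate}
\item[(a)] For every $0<K<1+\lfloor\log_2m\rfloor$, there are a weighted path on
$m$ nodes and a pinning gain such that, for all sufficiently large $n$, every
controller with $\max_ik_i\le Kc$ fails at level $c$.
\item[(b)] On the path with unit weights and $\varepsilon=1$, the same conclusion
holds with $K=\frac1{11}\ln m$.
\end{enumerate}
\end{theorem}

{\bf Proof}~ By Theorem \ref{reduction}, it suffices to show that $\ell^*>K$. Fix
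a positive $r$, and write $r(J)=\sum_{j\in J}r_j$, and similarly for other
vectors. For a node $i$ and $T\ge0$, define
\[
\mu_T(j)=\int_0^\infty e^{-t}E_r(Tt)_{ij}\,dt .
\]
The vector $\mu_T$ is nonnegative with sum at most $1$, and $\mu_0=\one_i$.
Suppose that we have intervals $\{i\}=I_0\subset\dots\subset I_D$ and times
$0=T_0<\dots<T_D$ such that
\begin{equation}\label{nested}
\mu_{T_l}(I_l)\ge1-\eta,\qquad\mu_{T_l}(I_{l-1})\le\zeta,\qquad l=1,\dots,D.
\end{equation}
Comparing the masses on $I_{l-1}$ and on $I_l\setminus I_{l-1}$ gives
\[
\|\mu_{T_l}-\mu_{T_{l-1}}\|\ge(1-\eta-\zeta)+(1-2\eta-\zeta).
\]
For every $t>0$, the curve traced by row $i$ of $E_r$ is at least as long as the
polygon inscribed at the times $T_0t,\dots,T_Dt,\infty$, and $E_r(\infty)=0$.
Averaging against $e^{-t}dt$, we have
\begin{equation}\label{length}
\ell_i(r)\ge\|\mu_{T_D}\|+\sum_{l=1}^D\|\mu_{T_l}-\mu_{T_{l-1}}\|
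\ge1-\eta+D(2-2\zeta-3\eta).
\end{equation}

To obtain \eqref{nested}, view the path as an electrical network. Add a grounded
node $0$, and give the edge $(j,j+1)$ the resistance $\omega_j=1/a_{j,j+1}$, with
$\omega_0=1/\varepsilon$. For $T>0$, integration gives
\[
\mu_T(j)=r_jv_j/T,\qquad\text{where}\quad(R/T+B)v=\one_i .
\]
So $v\ge0$ is the potential when a unit current enters at $i$ and the current
$\mu_T(j)$ leaks to the ground at each $j$. The current in an edge is the total
current which reaches the ground beyond that edge. Hence it is directed away from
$i$, is at most $1$, and does not increase with the distance from $i$. In
particular, $v_j\le v_i$ for all $j$.

Let $J$ be an interval with $I_{l-1}\subset J\subset I_l$, and take
$T_l=\tau r(J)$ with $\tau>0$. Suppose that the edges inside $J$ have total
resistance at most $\omega$, and that the resistance along the path from $i$ to
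any node outside $I_l$, including $0$, is at least $\Omega$. Since
$\mu_{T_l}(J)\le1$, we have $\min_Jv\le\tau$, and so $v_i\le\tau+\omega$. The
current leaving $I_l$ at either end is at most $v_i/\Omega$. Therefore
\begin{equation}\label{electric}
\mu_{T_l}(I_l)\ge1-\frac{2(\tau+\omega)}{\Omega},\qquad
\mu_{T_l}(I_{l-1})\le\Big(1+\frac\omega\tau\Big)\frac{r(I_{l-1})}{r(J)} .
\end{equation}
In both cases below, $\tau$ and $J$ increase with $l$, and hence so does $T_l$.

(a) Let $D=\lfloor\log_2m\rfloor$ and $\Lambda>1$. For $0\le j<m$, put
$\omega_j=\Lambda^{2\nu}$, where $\nu$ is the largest integer in $[0,D]$ such that
$2^\nu$ divides $j$. Let $I_D=\{1,\dots,2^D\}$, and let $I_{l-1}$ be the left or
right half of $I_l$, whichever has the smaller $r$-mass. This determines $i$. We
can use
\[
J=I_l,\qquad\omega=m\Lambda^{2l-2},\qquad\tau=\Lambda^{2l-1},\qquad
\Omega=\Lambda^{2l}.
\]
By \eqref{electric}, condition \eqref{nested} holds with
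$\zeta=\frac12(1+m/\Lambda)$ and $\eta=4\zeta/\Lambda$. These numbers do not depend
on $r$, so the right side of \eqref{length} is a lower bound for $\ell^*$. It
tends to $1+D$ as $\Lambda\to\infty$.

(b) Let $Z=219$, $D=\lfloor\log_Zm\rfloor$ and $I_D=\{1,\dots,Z^D\}$. Divide $I_l$
into $Z$ equal intervals. Let $J$ be the union of the middle three, and let
$I_{l-1}$ be one of these three with least $r$-mass. We can use
\[
\omega=3Z^{l-1},\qquad\tau=6Z^{l-1},\qquad\Omega=108Z^{l-1}.
\]
Then \eqref{nested} holds with $\zeta=1/2$ and $\eta=1/6$. By \eqref{length},
\[
\ell^*\ge\frac56+\frac D2>\frac{\ln m}{2\ln219}>\frac{\ln m}{11}.
\]
This proves the theorem. \qed

\begin{remark}
The $1$-norm of \cite{LLC} enters in Step 4 of Theorem \ref{reduction}. Mismatches
received at different nodes and times occupy different coordinates, so the efforts
needed to remove them add up without cancellation. A related use of separated
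time scales appears in the failure of maximal regularity outside Hilbert spaces
\cite{KL}. Our proof gives no explicit value of $n_0$. The next section needs only
two coordinates.
\end{remark}

\section{Lower bound for directed networks in fixed dimension}

\begin{theorem}\label{plane}
Let $0<\eta<1$, let $D\ge1$ be an integer, let $N>9(2D+1)/\eta$ be an even
integer, and let $m>N^D$. Then there is an irreducible coupling matrix of order
$m$ such that, for all $\varepsilon>0$ and $n\ge2$, every controller with
$\max_ik_i\le2(1-\eta)Dc$ fails at level $c$. Consequently, there are networks
which need $\max_ik_i\ge(2-o(1))c\ln m/\ln\ln m$ as $m\to\infty$.
\end{theorem}

{\bf Proof}~ Let $c=1$. The network is a ring of rings of depth $D$. Join node $1$
to every other node, with weight $1$ in both directions. Label $N^D$ of the other
nodes by the words of length $D$ over $\mathbb Z/N\mathbb Z$. Let $C_p$ be the set
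of nodes whose label begins with the word $p$. For each word $p$ of length
$0\le l<D$ and each letter $a$, every node of $C_{pa}$ gives the weight
$\Lambda^{l+1}/|C_{p(a+1)}|$ to every node of $C_{p(a+1)}$. The constant $\Lambda$
will be large.

{\it Step 1. A ring with nearly equal gains.} Let $k(p)=\min_{j\in C_p}k_j$. There
is a word $p$ of some length $l<D$ such that
\[
k(pa)\le k(p)+2(1-\eta)\qquad\text{for all }a.
\]
Otherwise we could extend the empty word $D$ times, each time raising $k(p)$ by
more than $2(1-\eta)$, contrary to the bound on the gains. Fix such a $p$. Choose
$i_a\in C_{pa}$ with $k_{i_a}=k(pa)$, and put $v=k(p)+1-\eta$. Then
\begin{equation}\label{window}
0<v\le2D+1,\qquad|k_{i_a}-v|\le1-\eta,\qquad k_j\ge v-(1-\eta)\quad(j\in C_p).
\end{equation}

{\it Step 2. A rotating motion.} Each node of $C_p$ gives the total weight
$W=1+\Lambda+\dots+\Lambda^l$ to the nodes outside $C_p$. Put
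$\vartheta=W/\Lambda^{l+1}$ and $\alpha=(1+\vartheta)\Lambda^{l+1}$. Let $A'$ be
the coupling matrix formed by the links inside $C_{pa}$. Its graph is strongly
connected, and both its row sums and its column sums are zero. Define the vector
$\gamma$ on $C_{pa}$ by
\begin{equation}\label{gamma}
(\alpha I-A')\gamma=\alpha|C_{pa}|\one_{i_a}.
\end{equation}
Summing the equations shows that $\gamma$ has mean $1$. Multiplying by
$\gamma^T/\alpha$ gives
\[
\sum_j\gamma_j^2+\frac1{2\alpha}\sum_{j\ne j'}a'_{jj'}(\gamma_j-\gamma_{j'})^2
=|C_{pa}|\gamma_{i_a}.
\]
Hence both sides are at most $m^2$. Every link inside $C_{pa}$ has weight at least
$\Lambda^{l+2}/m$, while $\alpha\sim\Lambda^{l+1}$. It follows that
$\gamma\to\one$ as $\Lambda\to\infty$. Also $\vartheta\to0$.

With the curve of Lemma \ref{curve} in the first two coordinates, put
$X_a(t)=vX(t+a/N)$, and
\[
\delta x_j=\gamma_jX_a+\frac{1-\gamma_j}{1+\vartheta}X_{a+1}\quad(j\in C_{pa}),
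\qquad\delta x_j=0\quad(j\notin C_p).
\]
The mean of $\delta x$ over $C_{pa}$ is $X_a$, and $\sum_aX_a=0$ because $N$ is
even. A node outside $C_p$ gives the same weight to all nodes of $C_p$, so $y_j=0$
for $j\notin C_p$. On $C_{pa}$, by \eqref{gamma},
\begin{align*}
y&=(A'-\alpha I)\delta x+\Lambda^{l+1}\one X_{a+1}\\
&=\Lambda^{l+1}|C_{pa}|\,\one_{i_a}\big(X_{a+1}-(1+\vartheta)X_a\big).
\end{align*}
Thus $y_j\equiv0$ except at the $N$ nodes $i_a$.

{\it Step 3. The mismatch.} Take $\Lambda$ so large that $\vartheta\le2/N^2$. By
Lemma \ref{curve}, $y_{i_a}\neq0$. By the same lemma and \eqref{window},
$\sigma_{i_a}=y_{i_a}/\|y_{i_a}\|$ satisfies
\[
\|\dot X_a-k_{i_a}\sigma_{i_a}\|\le\frac{9(2D+1)}N+1-\eta<1 .
\]
For the other $j\in C_{pa}$, put $\sigma_j=\dot X_a/\max\{v,k_j\}$. Then
$\|\sigma_j\|\le1$ and $\|\dot X_a-k_j\sigma_j\|\le1-\eta$. Outside $C_p$, put
$\sigma_j=0$.

For $j\in C_{pa}$, we have $\delta\dot x_j-\dot X_a\to0$ as $\Lambda\to\infty$.
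This convergence is uniform in $t$, in $v\le2D+1$, and in the finitely many choices
of $p$ and the $i_a$. So one value of $\Lambda$ makes Lemma \ref{scale} applicable
to all the gain vectors considered.

Finally, fix $\eta$ and take the least admissible $N$ for each $D$. The largest $D$
with $N^D<m$ is then $(1+o(1))\ln m/\ln\ln m$. Since $\eta$ is arbitrary, the last
assertion follows. \qed

\begin{remark}
The rotating motion is modelled on the regular polygon formations of cyclic pursuit
\cite{MBF}. On one ring it can be prevented by giving a single node a smaller gain,
as we show next. Nesting the rings makes the designer pay for this $D$ times.
\end{remark}

\section{Linear and nonlinear controllers on a directed ring}

The linear gains in Theorem \ref{upper}(b) differ from node to node. In this
section, we show that they cannot be replaced by a common gain as in \eqref{old},
however large or small it is.

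\begin{theorem}\label{ring}
Consider the directed ring with $a_{i,i+1}=1$ (indices modulo $m$) and no other
links. Let $m\ge10$, $n\ge2$ and $0<\varepsilon\le1/(2m^2)$.
\begin{enumerate}
\item[(a)] Let $h_i=0$, $k_1=\kappa$ and $k_2=\dots=k_m=3\kappa$, where $\kappa>c$.
If $\|d_i\|\le c$ for all $i$, every solution synchronizes to $s(t)$ in finite time.
\item[(b)] Let $h_i(y_i)=by_i$ with a common $b>0$. Then every choice of gains with
$\max_ik_i\le cm/36$ fails at level $c$.
\end{enumerate}
\end{theorem}

{\bf Proof}~ (a) Eliminate the nodes in the order $m,m-1,\dots,1$. In the original
numbering, $p_{i1}=1$ for all $i\ge2$. So $\rho_1=1$ and $\rho_i=2$ for $i\ge2$, and
Theorem \ref{upper}(a) applies.

(b) Let $c=1$. We space the nodes so that the linear term makes up for the
differences between the switching gains. Put
\[
v=\frac m{18},\qquad G=\sum_{j=1}^m(v-k_j),\qquad\tau_i=\frac{v-k_i}{G}.
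\]
Then $\sum_i\tau_i=1$. Since $v/2\le v-k_i\le v$, we also have
$1/(2m)\le\tau_i\le2/m\le1/5$, and hence $\varepsilon\le2\tau_1^2$. Define
\[
\delta x_i(t)=\frac Gb\,X(t_i),\qquad t_i=\frac{bv}{G}\,t+\sum_{j<i}\tau_j .
\]
Then $\delta\dot x_i=v\dot X(t_i)$ and $by_i=(v-k_i)w_i/\tau_i$, where
\[
w_i=X(t_i+\tau_i)-(1+\vartheta_i)X(t_i),\qquad
\vartheta_1=\varepsilon,\quad\vartheta_i=0\ \ (i\ge2).
\]
By Lemma \ref{curve}, $w_i\ne0$. This periodic motion solves \eqref{incl} with
\[
d_i=(v-k_i)\Big(\dot X(t_i)-\frac{w_i}{\tau_i}\Big)
+k_i\Big(\dot X(t_i)-\frac{w_i}{\|w_i\|}\Big),
\]
and the same lemma gives $\|d_i\|\le9v\tau_i\le1$. \qed

\begin{remark}
If $m>108$ and $\kappa$ is close to $c$, the gains in (a) satisfy the bound in (b).
So a controller which synchronizes from all initial states loses this property when
a diffusive linear term is added. The periodic solution has size proportional to
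$1/b$. A larger linear gain makes it smaller but does not remove it.
\end{remark}

\section{Examples}

In this section, we illustrate the design by two exact computations.

{\bf Example 1.} The simulations of \cite{LLC} use the pinned matrix
\[
\tilde A=\begin{pmatrix}-4&1&2\\2&-4&2\\2&1&-3\end{pmatrix}.
\]
Eliminating node $3$ gives $p_{31}=2/3$ and $p_{32}=1/3$. Node $2$ then has the
smaller load, and its elimination gives $p_{21}=1$. Thus $\rho=(1,2,7/3)$, and
Theorem \ref{upper} yields $k=\kappa(1,3,11/3)$.

{\bf Example 2.} On any weighted path, eliminate first the odd nodes, then the odd
multiples of $2$, then the odd multiples of $4$, and so on. There are $D+1$ rounds,
where $D=\lfloor\log_2m\rfloor$, and $p_{ij}>0$ only if node $j$ belongs to a later
round than node $i$. So $\rho_i\le D+1$. By Theorems \ref{upper} and
\ref{paths}(a), the threshold for $\max_ik_i/c$, in the worst case over paths and
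dimensions, lies between
\[
1+\lfloor\log_2m\rfloor\qquad\text{and}\qquad1+2\lfloor\log_2m\rfloor .
\]
For unit weights and $\varepsilon=1$, we have $(B^{-1})_{ij}=\min\{i,j\}$. The
constants in \eqref{oldgain} therefore satisfy
$1>\theta\,\one^TB^{-1}\one\ge\theta m^3/3$, so that \eqref{oldgain} asks for
$c_{02}>cm^2/3$. For $m=1000$ this is more than $333000\,c$, whereas node-dependent
gains of at most $19\kappa$ suffice for any $\kappa>c$.

\end{document}
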